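\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\bA}{\mathbf A}\newcommand{\bE}{\mathbf E}\newcommand{\bI}{\mathbf I}
\newcommand{\bW}{\mathbf W}\newcommand{\bZ}{\mathbf Z}\newcommand{\ba}{\mathbf a}
\newcommand{\be}{\mathbf e}\newcommand{\bg}{\mathbf g}\newcommand{\bh}{\mathbf h}
\newcommand{\br}{\mathbf r}\newcommand{\bu}{\mathbf u}\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}\newcommand{\bx}{\mathbf x}\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}\newcommand{\one}{\mathbf 1}
\newcommand{\bmu}{\boldsymbol\mu}\newcommand{\bxi}{\boldsymbol\xi}
\newcommand{\bzeta}{\boldsymbol\zeta}\newcommand{\bDel}{\boldsymbol\Delta}
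\newcommand{\bPi}{\boldsymbol\Pi}
\newcommand{\R}{\mathbb R}\newcommand{\E}{\mathbb E}\renewcommand{\P}{\mathbb P}
\newcommand{\Err}{\mathrm{Err}}\newcommand{\SNR}{\mathrm{SNR}}
\newcommand{\med}{\operatorname{med}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Graph Convolution Destroys Benign Overfitting,\\ and Heavy Self-Loops Restore It}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feature learning theory has shown that a graph convolutional network (GCN) generalizes at signal strengths where a multilayer perceptron (MLP) fails. That comparison assumes clean labels. We show that it reverses when the networks fit noisy ones. Consider the signal-noise model in dimension $d$ on a stochastic block model with $N$ nodes, expected degree $D$ and $k$ corrupted labels. Given enough signal, an interpolating MLP has test error $\exp(-\Omega(d/k))$. We prove that a two-layer leaky ReLU GCN, trained to interpolation by gradient descent, has test error at least $\exp(-O(N/k))$, however large the dimension, the width and the signal are. Thus, when a constant fraction of the nodes is mislabelled, its benign overfitting regime is empty. Corresponding bounds hold for maximum-margin polynomial ReLU GCNs and, under a stability condition, for every interpolating network that ends with a graph convolution. We also find the threshold for a remedy. With self-loops of weight $\omega$ and a noise rate below a constant, gradient descent overfits benignly if and only if $N(1+\omega^2/D)/k\to\infty$. The results cover partially labelled graphs, homophily and heterophily, and degrees just above $\log N$.
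\end{abstract}

\section{Introduction}

A graph convolutional network \cite{kipf} differs from an MLP by averaging features over neighbourhoods. On a graph with community structure, this preserves the class signal and shrinks independent feature noise by the square root of the degree \cite{baranwal}. Huang, Cao, Wang, Cao and Suzuki \cite{huang} followed this effect through the training of a nonlinear two-layer network. They showed that a GCN reaches small training and test loss at a lower signal-to-noise ratio than the MLP of \cite{cao}. The first version of their paper describes this as an enlargement of the \emph{benign overfitting} regime.

Their labels are noiseless, so the signal alone fits the training set. The harder test of benign overfitting \cite{bartlett} is label noise, which forces the network to memorize. MLPs pass this test in high dimension \cite{frei,kou,karhadkar}: each wrong label is stored in the noise of its own example, and test examples are nearly orthogonal to that noise. A GCN stores a wrong label in the noise of the node's neighbours, and test nodes are adjacent to the same neighbours. This raises the following question:

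\medskip
\textit{Can a GCN fit noisy labels and still generalize, and what takes the place of the input dimension in deciding this?}
\medskip

We answer it in the data model and test protocol of \cite{huang}, with label noise and unlabelled nodes added. Our contributions are as follows.

\begin{itemize}[leftmargin=*]
\item \textbf{Failure of Benign Overfitting:} Gradient descent on a leaky ReLU GCN of any width fits all labels, and its test error is then at least $\exp(-CN/k)$. On dense graphs with a small noise rate, the exponent is tight up to a constant. The number of nodes replaces the feature dimension, and no amount of signal helps.
\item \textbf{Reversed Comparison with MLPs:} When a small constant fraction of the nodes is mislabelled, the GCN's error stays above a constant. Given enough signal and dimension, the error of an interpolating MLP tends to zero. So does that of an earlier iterate of the same GCN.
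\item \textbf{Lower Bounds Beyond One Architecture:} The obstruction applies to the polynomial ReLU GCN of \cite{huang} whenever its margin is not far below the maximum. It also applies to networks of any depth and any weights that end with a graph convolution, unless a single new node strongly disturbs their messages.
\item \textbf{A Sharp Threshold for Self-Loops:} With self-loop weight $\omega$, overfitting is benign exactly when $k=o(N(1+\omega^2/D))$. For $k$ proportional to $N$, this means $\omega\gg\sqrt D$. The usual choice is $\omega=1$.
\end{itemize}

\section{Related Work}

\paragraph{Generalization of Graph Convolution.}
Besides \cite{baranwal,huang}, precise results concern linear GCNs. Shi et al.\ \cite{shi} and Duranthon and Zdeborov\'a \cite{duranthon} compute their risk by methods of statistical physics. They find interpolation peaks where the number of labels equals the feature dimension, and they study self-loop weights. Wang and Wang \cite{wang} tune self-loops to reach the exact recovery threshold. Yang et al.\ \cite{yang} relate GNN training to label propagation, which is also the channel through which memorization reaches test nodes here. Memorization and label noise in GNNs are measured in \cite{jamadandi,noisygl}. The survey \cite{ayday} singles out the error of trained nonlinear GNNs on sparse, partially labelled block models as an open problem. We give upper and lower bounds of this kind for signal-noise features. We know of no earlier proof that graph convolution rules out benign overfitting in arbitrarily high dimension.

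\paragraph{Benign Overfitting in Neural Networks.}
Frei et al.\ \cite{frei} and Kou et al.\ \cite{kou} prove benign overfitting of two-layer networks under label noise. The closest work is by Karhadkar et al.\ \cite{karhadkar}, who obtain error $\exp(-\Theta(d/k))$ for leaky ReLU MLPs with the hinge loss. Our MLP baseline is a variant of their upper bound and is not claimed as new. We also follow them in using the perceptron argument of \cite{brutzkus}, which we combine with a convexity step familiar from \cite{ji}. Their inputs are independent Gaussians with a well-conditioned Gram matrix. Ours are in effect the rows of a sparse symmetric matrix, which is square when all nodes are labelled and has eigenvalues near zero. In regression, \cite{muthukumar} gives a lower bound for all linear interpolators. Theorem~\ref{thm:any} is in the same spirit.

\section{Problem Setup}

\subsection{Notations}
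All limits are as $N\to\infty$. The parameters $\Xi$, $\alpha$ and $q$ defined below are fixed, and all others may vary with $N$. Positive constants $c,C$ depend only on the fixed parameters and may change between lines. We write $[n]=\{1,\dots,n\}$. For $\bv\in\R^N$, the vector $\bv_S$ keeps the entries in $S$ and sets the others to zero, and $\med|\bv|$ is the $\lceil N/2\rceil$-th largest of the $|v_l|$.

\subsection{Data Model}

\paragraph{Features.} There are $N$ nodes with independent uniform classes $y_i\in\{\pm1\}$. For a nonzero $\bmu\in\R^d$, their features are
\[
\bx_i=[\bx_i^{(1)},\bx_i^{(2)}]=[y_i\bmu,\bxi_i],\qquad
\bxi_i\sim\mathcal N\big(\mathbf 0,\sigma_p^2(\bI-\bmu\bmu^\top/\|\bmu\|_2^2)\big)\ \text{independently}.
\]
Let $\bZ\in\R^{N\times d}$ have rows $\bxi_i$. Put $\nu=\sigma_p\sqrt d$ and $\SNR=\|\bmu\|_2/\nu$.

\paragraph{Graph.} Undirected edges appear independently, with probability $p$ within a class and $s$ across classes. The adjacency matrix is $\bA$. Put
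\[
\bar p=(p+s)/2,\qquad D=N\bar p,\qquad \Xi=(p-s)/(p+s).
\]

\paragraph{Labels.} The first $n\le N$ nodes are labelled. Independently, each observed label $\hat y_i$ equals $-y_i$ with probability $\tau\le1/2$, and $y_i$ otherwise. Let $F$ be the set of mislabelled nodes and $F_y$ its part in class $y$. We write $k=\tau n$ for the expected size of $F$. Then $\kappa=kD/N$ is the typical number of mislabelled neighbours of a node.

\subsection{Graph Neural Network Model}
For a self-loop weight $\omega\ge0$, let $\tilde\bA=\bA+\omega\bI$ have row sums $D_i$, and let $\tilde\bx_i=D_i^{-1}\sum_l\tilde A_{il}\bx_l$. The network is
\[
f(\bW,\tilde\bx)=\frac1m\sum_{j=\pm1}\sum_{r=1}^m j\Big[\sigma(\ip{\bw_{j,r}}{\tilde\bx^{(1)}})+\sigma(\ip{\bw_{j,r}}{\tilde\bx^{(2)}})\Big].
\]
The activation is either the leaky ReLU $\max\{z,\alpha z\}$, with $0<\alpha\le1$ and $\sigma'(0)=1$, or the polynomial ReLU $\max\{z,0\}^q$. The setting of \cite{huang} is the latter with $q>2$, $n=N$, $\omega=1$ and $\tau=0$. The MLP is the same network with $\tilde\bx_i=\bx_i$.

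With $\ell(z)=\log(1+e^{-z})$, gradient descent is
\[
\bW^{(t+1)}=\bW^{(t)}-\eta\nabla L_S(\bW^{(t)}),\qquad L_S(\bW)=\frac1n\sum_{i=1}^n\ell\big(\hat y_if(\bW,\tilde\bx_i)\big).
\]
The initial weights are independent $\mathcal N(0,\sigma_0^2)$. Let $T_\epsilon$ be the first time at which $L_S\le\epsilon$. If $\epsilon<(\log2)/n$, all observed labels are fitted at that time.

As in \cite{huang}, the test node is drawn from the same model and attached to the existing graph. It has class $y$, noise $\bxi$ and adjacency row $\ba\in\{0,1\}^N$. Its feature is aggregated by the same rule, with an empty average set to zero. The test error is $\Err(\bW)=\P(yf(\bW,\tilde\bx)\le0)$, where the probability is over the test node only. It is measured against the true class, so overfitting is \emph{benign} when $\Err\to0$.

\section{Theoretical Results}

The quantity that governs overfitting is the effective dimension
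\[
N_\omega=N(1+\omega^2/D).
\]

\begin{assumption}\label{ass}
(1) $p,s\le1/2$, and $\Xi\in(-1,1)\setminus\{0\}$ is fixed.
(2) $N_\omega\log N=o(kD)$.
(3) $d\ge9N_\omega$.
(4) $\eta\le m/(\|\bmu\|_2+2\nu)^2$ and $\sigma_0\le1/(\sigma_pd)$.
\end{assumption}

Part (1) allows both homophily and heterophily. For $\omega\le\sqrt D$, part (2) says that a node has many more than $\log N$ mislabelled neighbours. When $k$ is proportional to $N$, this is just $D\gg\log N$. Part (3) makes the model overparameterized, and part (4) asks for a small step size and initialization. Nothing is assumed about the width or the SNR, and $d$ has no upper bound.

\begin{theorem}[Gradient descent]\label{thm:gd}
Let $\sigma$ be the leaky ReLU and let Assumption~\ref{ass} hold. There is a constant $\tau_0>0$ such that, with probability $1-o(1)$, the following hold for all $0<\epsilon\le(\tau/20)^2$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
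\item The training loss converges: $T_\epsilon\le C\eta^{-1}\nu^{-2}mDk\,(n+\epsilon^{-1})\log(1/\epsilon)$.
\item Memorization has a price: if $\omega\le L\sqrt D$ for a fixed $L$, then
\[
\Err(\bW^{(T_\epsilon)})\ge\exp(-C_LN/k),
\]
where $C_L$ depends only on $L,\Xi,\alpha$.
\item The price is controlled by $N_\omega$: if $\tau\le\tau_0$, then
\[
\Err(\bW^{(T_\epsilon)})\le\min\big\{Ck/N_\omega,\ 3\exp(-c\,\bar pN_\omega/k)\big\}.
\]
\item Early stopping avoids it: if $\tau\le\tau_0$, some $T'\le T_\epsilon$ has $\Err(\bW^{(T')})\le C/D$.
\end{enumerate}
\end{theorem}

For $\omega=1$ and $\bar p$ bounded below, (ii) and (iii) give error $\exp(-\Theta(N/k))$ once $N/k$ exceeds a constant. At every admissible density, they locate the boundary of the benign regime.

\begin{corollary}[Phase transition]\label{cor}
In the setting of Theorem~\ref{thm:gd}, let $\tau\le\tau_0$ and $\epsilon\le(\tau/20)^2$. Then $\Err(\bW^{(T_\epsilon)})\to0$ in probability if and only if $N_\omega/k\to\infty$.
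\end{corollary}
\begin{proof}
Sufficiency is (iii). If $N_\omega/k$ is bounded along a subsequence, then so are $N/k$ and $\omega^2/D$, because $k\le N$. Along that subsequence, (ii) bounds the error away from zero.
\end{proof}

The MLP baseline has $d$ in the place of $N$.

\begin{proposition}[cf.\ \cite{karhadkar}]\label{prop:mlp}
In the setting of Theorem~\ref{thm:gd}, suppose that $\tau\le\tau_0$ and $n\,\SNR^2\ge C$. With probability $1-o(1)$, gradient descent on the MLP reaches every loss level $\epsilon\le(\tau/20)^2$, and
\[
\Err(\bW^{(T_\epsilon)})\le2\exp\big(-cd/(k+\SNR^{-2})\big).
\]
\end{proposition}

Take $n=N$, $\omega=1$, a fixed $\tau\le\tau_0$, $n\,\SNR^2\ge C$ and $d/N\to\infty$. Both networks fit every label. The MLP's error tends to zero, while the GCN's error stays above $e^{-C/\tau}$. By (iv), the GCN first finds an accurate classifier and then loses it by overfitting. If the self-loop weight is raised to $\sqrt D\ll\omega\ll D/\sqrt{\log N}$, with $d\ge9N_\omega$, the interpolating GCN has vanishing error again.

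The obstruction is not special to the leaky ReLU. For the polynomial ReLU, define the normalized margin
\[
\Gamma(\bW)=\min_{i\in[n]}\hat y_if(\bW,\tilde\bx_i)/\|\bW\|_F^q,\qquad\Gamma^*=\max_{\bW\ne0}\Gamma(\bW).
\]
Global minimizers of the loss with weight decay approach $\Gamma^*$ as the decay vanishes \cite{wei}.

\begin{theorem}[Polynomial ReLU]\label{thm:poly}
Let $q\ge2$ and $\omega\le1$, and let Assumption~\ref{ass}(1)--(3) hold. With probability $1-o(1)$, we have $\Gamma^*>0$, and for all $B\ge1$ every $\bW$ with $\Gamma(\bW)\ge\Gamma^*/B$ satisfies
\[
\Err(\bW)\ge\exp(-CN/k)-CB\sqrt{N/(kD)}.
\]
\end{theorem}

For the architecture of \cite{huang} with a fixed noise rate, every network whose margin is within a factor $o(\sqrt D)$ of the best therefore has constant error, at any width.

Finally, we drop all assumptions on the hidden layers. The scores of a standard deep GCN \cite{kipf} are, up to positive factors, the entries of $\tilde\bA\bh$, where $h_l$ is the message sent by node $l$ in the last layer. We let $\bh\in\R^N$ be an arbitrary function of the data. After the test node is attached, the messages become $\bh'$, and the test score is $\ip{\ba}{\bh'}+\omega h'_{\rm new}$. Define the disturbance
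\[
\mathcal R=\omega|h'_{\rm new}|+\sum_la_l|h'_l-h_l|.
\]

\begin{theorem}[Arbitrary hidden layers]\label{thm:any}
Let $\omega\le1$ and let Assumption~\ref{ass}(1)--(2) hold. With probability $1-o(1)$, every such network that fits the observed labels of at least half of each of $F_{+1}$ and $F_{-1}$ satisfies
\[
\Err\ge\exp(-CN/k)-\P\big(\mathcal R>\sqrt D\,\med|\bh|\big).
\]
Conversely, some choice of messages with $\mathcal R=0$ fits all labels and has $\Err\le\exp(-cN/k)$.
\end{theorem}

The last term vanishes if the final layer has no self-loop and the messages are either cached or computed by a nodewise MLP. More generally, the bound tolerates messages that change by a fraction of order $1/\sqrt D$ of their typical size, whereas a new node has weight about $1/D$ in each neighbour's average. Some such condition is necessary, since an unrestricted network could detect the new node and replace all its messages.

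\section{Proof Roadmap}

The following heuristic explains the exponent. To overturn the prediction at one node, the network must move the average of $D$ messages by a constant. Each message serves $\kappa$ mislabelled nodes with conflicting demands, so the messages grow to size $\sqrt\kappa$. A test node averages $D$ of them and sees a fluctuation of size $\sqrt{\kappa/D}=\sqrt{k/N}$. The degree has cancelled: interpolation undoes the noise reduction of graph convolution. The proof consists of the three steps below.

\subsection{Interpolation with bounded messages}

\begin{lemma}\label{lem:interp}
Under Assumption~\ref{ass}(1)--(2), with probability $1-o(1)$ there is $\bh^*\in\R^N$, determined by $(\bA,\by,\hat\by)$, such that
\begin{equation}\label{eq:interp}
\hat y_i(\tilde\bA\bh^*)_i\ge D_i\qquad\text{for all }i\in[n].
\end{equation}
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $\omega\le L\sqrt D$, it can be chosen with $\|\bh^*\|_\infty\le C_L\sqrt\kappa$ and with $\bh^*-3\by/\Xi$ orthogonal to $\one$ and $\by$.
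\item For every $\omega$, it can be chosen with $\|\bh^*\|_2\le CD\sqrt{k/(D+\omega^2)}$.
\end{enumerate}
\end{lemma}

Part (a) is the main technical step. Inverting $\tilde\bA$ does not work, because of its small eigenvalues. We prove instead an $\ell_1$ lower bound for $\tilde\bA$ on a cone of vectors with the sign pattern of $\hat\by$, and then apply duality (Appendix~\ref{app:interp}).

\subsection{Optimization analysis}

Put $\ell_i'^{(t)}=\ell'(\hat y_if(\bW^{(t)},\tilde\bx_i))$ and
\[
g_t=\frac1n\sum_{i=1}^n|\ell_i'^{(t)}|,\qquad H_t=\frac{\nu\|\bW^{(t)}\|_F}{\sqrt m},\qquad\Lambda_T=\frac{\eta\nu^2}m\sum_{t<T}g_t.
\]

\begin{lemma}\label{lem:dyn}
Consider the leaky ReLU GCN or MLP under Assumption~\ref{ass}(4), with $H_0\le2$ and $\|\bZ\|_2\le2\nu$. Let $\epsilon\le1/400$ and $M=\log(1/\epsilon)$, and let $T\le T_\epsilon$ be finite. Suppose that a vector $\bw^*$ satisfies
\begin{equation}\label{eq:progress}
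j\ip{\bw_{j,r}^{(t+1)}-\bw_{j,r}^{(t)}}{\bw^*}\ge\alpha\eta g_t/m\qquad\text{for all }j,r\text{ and }t<T.
\end{equation}
Then
\[
H_T^2\le4+4M\Lambda_T,\qquad\alpha\Lambda_T\le(H_T+2)\,\nu\|\bw^*\|_2,\qquad H_T\le2+4M\nu\|\bw^*\|_2/\alpha.
\]
If also $g_T\le\epsilon$, at most $2n\sqrt\epsilon$ labelled nodes have margin $\hat y_if(\bW^{(T)},\tilde\bx_i)<M/2$.
\end{lemma}

We apply this to the vector $\bw^*$ whose messages $\bZ\bw^*$ equal $\bh^*$ (Appendix~\ref{app:dyn}).

\subsection{Test error analysis}

By \eqref{eq:progress}, all neurons correlate with the same $\bw^*$, each with the sign of its output weight. We tilt the edge probabilities of the test node against this direction. The tilt pushes every neuron towards the wrong answer at once, so its cost does not depend on the width. The entrywise bound in Lemma~\ref{lem:interp}(a) keeps the tilted probabilities nonnegative on a sparse graph (Appendix~\ref{app:test}).

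Theorems~\ref{thm:poly} and~\ref{thm:any} rest on a fact about the graph alone: a halfspace cannot contain many training neighbourhoods while missing almost all new ones (Appendix~\ref{app:half}). Write $\P_y$ for the law of a test node of class $y$.

\begin{lemma}\label{lem:half}
Under Assumption~\ref{ass}(1)--(2), with probability $1-o(1)$ the following holds for all $\bv\in\R^N$, $\theta\in\R$, $y\in\{\pm1\}$ and $\omega'\in[0,1]$. If $((\bA+\omega'\bI)\bv)_i\le\theta$ for at least half of the nodes $i\in F_y$, then
\[
\P_y\big(\ip{\bv}{\ba}\le\theta-\sqrt D\,\med|\bv|\big)\ge\exp(-CN/k).
\]
\end{lemma}

\section{Conclusion and Limitation}

Under label noise, the room that a GCN has for harmless memorization is set by its graph. With ordinary self-loops, the corrupted labels must be a vanishing fraction of the nodes, however many features there are. Early stopping removes the damage, and so do self-loops much heavier than $\sqrt D$.

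\paragraph{Limitation.} The trajectory analysis requires $\alpha>0$. For the polynomial ReLU we treat networks of large margin, and do not prove that gradient descent finds them. On sparse graphs, our bounds for gradient descent identify the threshold but do not match in rate. The stability term in Theorem~\ref{thm:any} has to be checked for each architecture. Testing on an independent graph, or on nodes present during training, is not covered.

\begin{thebibliography}{99}\small
\bibitem{ayday} N. Ayday, M. Sabanayagam, D. Ghoshdastidar. Different statistical perspectives for understanding generalisation in graph neural networks. arXiv:2605.25452, 2026.
\bibitem{baranwal} A. Baranwal, K. Fountoulakis, A. Jagannath. Graph convolution for semi-supervised classification: improved linear separability and out-of-distribution generalization. ICML, 2021.
\bibitem{bartlett} P. Bartlett, P. Long, G. Lugosi, A. Tsigler. Benign overfitting in linear regression. PNAS, 2020.
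\bibitem{basak} A. Basak, M. Rudelson. Invertibility of sparse non-Hermitian matrices. Adv. Math., 2017.
\bibitem{berinde} R. Berinde, A. Gilbert, P. Indyk, H. Karloff, M. Strauss. Combining geometry and combinatorics: a unified approach to sparse signal recovery. Allerton, 2008.
\bibitem{brutzkus} A. Brutzkus, A. Globerson, E. Malach, S. Shalev-Shwartz. SGD learns over-parameterized networks that provably generalize on linearly separable data. ICLR, 2018.
\bibitem{cao} Y. Cao, Z. Chen, M. Belkin, Q. Gu. Benign overfitting in two-layer convolutional neural networks. NeurIPS, 2022.
\bibitem{duranthon} O. Duranthon, L. Zdeborov\'a. Asymptotic generalization error of a single-layer graph convolutional network. arXiv:2402.03818, 2024.
\bibitem{frei} S. Frei, N. Chatterji, P. Bartlett. Benign overfitting without linearity. COLT, 2022.
\bibitem{gnt} F. G\"otze, A. Naumov, A. Tikhomirov. Limit theorems for two classes of random matrices with dependent entries. Theory Probab. Appl., 2015.
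\bibitem{huang} W. Huang, Y. Cao, H. Wang, X. Cao, T. Suzuki. Quantifying the optimization and generalization advantages of graph neural networks over multilayer perceptrons. AISTATS, 2025. arXiv:2306.13926.
\bibitem{jamadandi} A. Jamadandi, J. Xu, A. Dziedzic, F. Boenisch. Memorization in graph neural networks. NeurIPS, 2025.
\bibitem{ji} Z. Ji, M. Telgarsky. Polylogarithmic width suffices for gradient descent to achieve arbitrarily small test error with shallow ReLU networks. ICLR, 2020.
\bibitem{karhadkar} K. Karhadkar, E. George, M. Murray, G. Mont\'ufar, D. Needell. Benign overfitting in leaky ReLU networks with moderate input dimension. NeurIPS, 2024.
\bibitem{kipf} T. Kipf, M. Welling. Semi-supervised classification with graph convolutional networks. ICLR, 2017.
\bibitem{kou} Y. Kou, Z. Chen, Y. Chen, Q. Gu. Benign overfitting in two-layer ReLU convolutional neural networks. ICML, 2023.
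\bibitem{lei} J. Lei, A. Rinaldo. Consistency of spectral clustering in stochastic block models. Ann. Statist., 2015.
\bibitem{ms} S. Montgomery-Smith. The distribution of Rademacher sums. Proc. AMS, 1990.
\bibitem{muthukumar} V. Muthukumar, K. Vodrahalli, V. Subramanian, A. Sahai. Harmless interpolation of noisy data in regression. IEEE JSAIT, 2020.
\bibitem{rv} M. Rudelson, R. Vershynin. The Littlewood--Offord problem and invertibility of random matrices. Adv. Math., 2008.
\bibitem{shi} C. Shi, L. Pan, H. Hu, I. Dokmani\'c. Homophily modulates double descent generalization in graph convolution networks. PNAS, 2024.
\bibitem{vershynin} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{wang} H.-X. Wang, Z. Wang. Optimal exact recovery in semi-supervised learning: a study of spectral methods and graph convolutional networks. arXiv:2412.13754, 2024.
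\bibitem{noisygl} Z. Wang et al. NoisyGL: a comprehensive benchmark for graph neural networks under label noise. NeurIPS, 2024.
\bibitem{wei} C. Wei, J. Lee, Q. Liu, T. Ma. Regularization matters: generalization and optimization of neural nets v.s. their induced kernel. NeurIPS, 2019.
\bibitem{yang} C. Yang, Q. Wu, D. Wipf, R. Sun, J. Yan. How graph neural networks learn: lessons from training dynamics. ICML, 2024.
\bibitem{zhu} Y. Zhu. A graphon approach to limiting spectral distributions of Wigner-type matrices. Random Structures Algorithms, 2020.
\end{thebibliography}

\appendix

\section{Preliminary Lemmas}

Put $\Theta=D+\omega^2=\bar pN_\omega$. Assumption~\ref{ass}(2) and $k\le N/2$ imply
\begin{equation}\label{eq:regime}
D\ge\kappa\gg\log N,\qquad\omega=o(D),\qquad N=o(D^2k/\Theta),\qquad N_\omega/k=o(D).
\end{equation}
All edge probabilities lie between $(1-|\Xi|)\bar p$ and $2\bar p$. The mean adjacency row of a test node of class $y$ is $\bar\ba_y=\bar p(\one+y\Xi\by)$. Let
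\[
\bE=\bA-\bar p(\one\one^\top+\Xi\by\by^\top).
\]
Its $i$-th row is $\ba_i-\bar\ba_{y_i}$, where $\ba_i$ is the $i$-th row of $\bA$.

We use textbook inequalities freely (see \cite{vershynin}), together with two results on random matrices.
\begin{itemize}[leftmargin=*]
\item If edges are independent with probabilities at most $D'/N$, where $D'\ge\log N$, then $\|\bA-\E\bA\|_2\le C\sqrt{D'}$ with probability at least $1-1/N$ \cite[Theorem~5.2]{lei}.
\item Let a symmetric $N\times N$ matrix have independent centred entries on and above the diagonal. Suppose they are uniformly bounded by $o(1)$, with variances $O(1/N)$ that sum to $1+o(1)$ uniformly over rows. Then its empirical spectral distribution converges in probability to the semicircle law \cite{gnt,zhu}.
\end{itemize}

\begin{lemma}\label{lem:basic}
Each statement below holds with probability $1-o(1)$. Parts (a)--(d) use only Assumption~\ref{ass}(1)--(2), and part (e) uses only (3).
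\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $\ip{\by}{\one}=o(N)$. Each class has between $0.4k$ and $0.6k$ mislabelled nodes, and at least $0.2n\ge0.4k$ correctly labelled ones.
\item Uniformly in $i$, $D_i=(1+o(1))D$ and $(\tilde\bA\by)_i=(1+o(1))\Xi Dy_i$. Each column of $\bA+\bI$ has at most $4\bar p|F_y|$ ones in the rows indexed by $F_y$.
\item $\|\bE\|_2\le C_0\sqrt D$.
\item For fixed $\varepsilon>0$ and a suitable $\gamma=\gamma(\varepsilon)>0$, no interval of length $2\gamma\sqrt D$ contains more than $\varepsilon N$ eigenvalues of $\bE$.
\item All $N$ singular values of $\bZ$ lie in $[\nu/2,2\nu]$.
\item $H_0\le2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Parts (a) and (b) follow from Bernstein's inequality, a union bound and \eqref{eq:regime}. Given $\by$, we have $\bE=\bA-\E\bA-p\bI$, so (c) is the first result above. The row variances sum to $(1+o(1))\frac N2(p(1-p)+s(1-s))$, which is of order $D$. The semicircle law has a bounded density, so the second result gives (d). Parts (e) and (f) are the standard bounds for Gaussian matrices and vectors.
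\end{proof}

From now on we work on these events. We write $\bZ^\dagger=\bZ^\top(\bZ\bZ^\top)^{-1}$. For any $\bh\in\R^N$, the vector $\bw=\bZ^\dagger\bh$ satisfies
\begin{equation}\label{eq:lift}
\ip{\bw}{\bmu}=0,\qquad\ip{\bw}{\tilde\bx_i^{(2)}}=(\tilde\bA\bh)_i/D_i,\qquad\nu\|\bw\|_2\le2\|\bh\|_2.
\end{equation}

\begin{lemma}[Tilting]\label{lem:tilt}
Let $\|\bDel\|_\infty\le\min\{p,s\}$. Obtain $\mathbb Q$ from $\P_y$ by changing the edge probabilities of the test node to $\bar\ba_y+\bDel$. If $\mathbb Q(\mathcal E)\ge1/2$, then $\P_y(\mathcal E)\ge\frac14\exp(-C\|\bDel\|_2^2/\bar p)$.
\end{lemma}
\begin{proof}
By Cauchy--Schwarz,
\[
\mathbb Q(\mathcal E)^2\le\P_y(\mathcal E)\,\E_{\P_y}\Big(\frac{d\mathbb Q}{d\P_y}\Big)^2=\P_y(\mathcal E)\prod_l\Big(1+\frac{\Delta_l^2}{\bar a_{y,l}(1-\bar a_{y,l})}\Big).\qedhere
\]
\end{proof}

Both networks are positively homogeneous in their input, so dividing by the degree does not affect the predicted sign. Consider a training or test node with class $y$, row $\ba$ and noise $\bxi$. Put
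\[
S_y=\ip{\by}{\bar\ba_y}+\omega y=(1+o(1))y\Xi D,\qquad\bar\bx_y=[S_y\bmu,\bZ^\top\bar\ba_y],\qquad\bPi_y=\bI-\bar\ba_y\by^\top/S_y.
\]
The node's unnormalized aggregated feature is
\begin{equation}\label{eq:decomp}
\hat\bx=\big[(\ip{\by}{\ba}+\omega y)\bmu,\ \bZ^\top\ba+\omega\bxi\big]=\rho\,\bar\bx_y+[\mathbf0,\bzeta],
\end{equation}
where
\[
\rho=1+\ip{\by}{\ba-\bar\ba_y}/S_y,\qquad\bzeta=\bZ^\top\bPi_y(\ba-\bar\ba_y)+\omega\bxi.
\]
The factor $\rho$ absorbs the whole fluctuation of the signal patch. This is why the SNR never enters our bounds.

\begin{lemma}\label{lem:fluct}
For training nodes, $\rho_i=1+o(1)$ uniformly, and for every $\bw$,
\[
\sum_i(\rho_i-1)^2\le CN/D,\qquad\sum_i\ip{\bw}{\bzeta_i}^2\le C\Theta\nu^2\|\bw\|_2^2.
\]
For a test node, $\E(\rho-1)^2\le C/D$ and $\P_y(\rho\le1/2)\le e^{-cD}$, and for every $\bw$,
\[
\E\ip{\bw}{\bzeta}^2\le C\bar p\nu^2\|\bw\|_2^2,\qquad\|\ip{\bw}{\bzeta}\|_{\psi_2}\le C\nu\|\bw\|_2.
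\]
\end{lemma}
\begin{proof}
Since $\|\bar\ba_y\|_2\le2\bar p\sqrt N$, we have $\|\bPi_y\|_2\le C$. For a training node in class $y$,
\[
\rho_i=(\tilde\bA\by)_i/S_y=1+(\bE\by)_i/S_y,\qquad\ip{\bw}{\bzeta_i}=(\bE\bPi_y^\top\bZ\bw+\omega\bZ\bw)_i.
\]
Now apply Lemma~\ref{lem:basic}(b),(c),(e). For a test node, the $a_l$ are independent with variance at most $2\bar p$. The Gaussian $\omega\ip{\bw}{\bxi}$ has variance at most $\omega^2\nu^2\|\bw\|_2^2/d\le\bar p\nu^2\|\bw\|_2^2$. This gives the second moments. Bernstein's and Hoeffding's inequalities give the tail bounds.
\end{proof}

\section{Interpolation with Bounded Messages}\label{app:interp}

We prove Lemma~\ref{lem:interp}(a) in four steps, with constants that may depend on $L$. The division into dominated, compressible and spread vectors comes from \cite{rv,basak}, and Step~1 is the expander argument of \cite{berinde}.

Let $\mathcal Z=\mathrm{span}(\one,\by)$, the space of vectors that are constant on each class. Let $\tilde\bE=\bE+\omega\bI$, so that $(\tilde\bA-\tilde\bE)\bv\in\mathcal Z$ for all $\bv$. Define a seminorm and a norm on $\R^N$ by
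\[
\phi(\bv)=\frac1{\sqrt{ND}}\min_{\bz\in\mathcal Z}\|\tilde\bA\bv-\bz\|_1,\qquad
\|\bv\|_\star=\min_{\bv=\bv'+\bv''}\big(\sqrt{\bar p}\,\|\bv'\|_1+\|\bv''\|_2\big).
\]
We have $\|\tilde\bA\bv'\|_1\le1.1D\|\bv'\|_1$ and $\|\tilde\bE\bv''\|_1\le C\sqrt{ND}\|\bv''\|_2$. Hence, for some $C_1\ge1$,
\begin{equation}\label{eq:phiup}
\phi(\bv)\le C_1\|\bv\|_\star\qquad\text{for all }\bv.
\end{equation}

\paragraph{Step 1: very sparse vectors.}
Let $b=\lfloor1/(100\bar p)\rfloor$, and let $\mathcal N(S)$ be the set of nodes with a neighbour in $S$. Fix $S$ with $1\le|S|\le b$. For $l\notin S$, the edge probabilities between $l$ and $S$ have sum $\pi_l\le1/50$. So $l\in\mathcal N(S)$ with probability at least $0.99\pi_l$, independently over $l$. Also $\sum_{l\notin S}\pi_l=(1+o(1))D|S|$. Thus $|\mathcal N(S)|\ge0.9D|S|$ except with probability $e^{-cD|S|}$. Since $D\gg\log N$, this holds for all such $S$ with probability $1-o(1)$.

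Let $\bv$ have at most $b$ nonzero entries, and put $S_u=\{i:|v_i|>u\}$. Then
\[
\|\bA\bv\|_1\ge\sum_l\Big(2\max_{i\sim l}|v_i|-\sum_{i\sim l}|v_i|\Big)\ge\int_0^\infty\big(2|\mathcal N(S_u)|-1.1D|S_u|\big)\,du\ge0.7D\|\bv\|_1.
\]
The vector $\bA\bv$ has at most $1.1Db\le0.011N$ nonzero entries. Its median on each class is therefore zero, and subtracting $\bz\in\mathcal Z$ cannot reduce its $\ell_1$ norm. Since $\omega=o(D)$,
\begin{equation}\label{eq:head}
\phi(\bv)\ge\tfrac12\sqrt{\bar p}\,\|\bv\|_1.
\end{equation}

\paragraph{Step 2: sparse vectors.}
We show that there are constants $\delta,c_1>0$ such that, with probability $1-o(1)$,
\begin{equation}\label{eq:sparse}
\phi(\bv)\ge c_1\|\bv\|_\star\quad\text{whenever $\bv$ has at most $\delta N$ nonzero entries.}
\end{equation}
First fix $\bv$ with at most $N/4$ nonzero entries. Write $\bv=\bv'+\bv''$, where $\bv'$ keeps the $b$ entries of largest magnitude.

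Suppose that $\|\bv''\|_2\le\sqrt{\bar p}\|\bv'\|_1/(4C_1)$. Then \eqref{eq:phiup} and \eqref{eq:head} give $\phi(\bv)\ge\frac14\sqrt{\bar p}\|\bv'\|_1\ge\frac18\|\bv\|_\star$.

In the opposite case,
\[
\|\bv\|_\star\le C\|\bv''\|_2,\qquad\|\bv''\|_\infty\le C\sqrt{\bar p}\,\|\bv''\|_2.
\]
The second bound follows from $\|\bv''\|_\infty\le\|\bv'\|_1/b$ if $b\ge1$, and from $\bar p>1/100$ if $b=0$. Choose at least $N/4$ disjoint pairs $(l,l')$ of nodes outside the support, each pair within one class. The variables
\[
Y_{ll'}=(\tilde\bA\bv)_l-(\tilde\bA\bv)_{l'}=\sum_iv_i(A_{li}-A_{l'i})
\]
are independent, and $\sqrt{ND}\,\phi(\bv)\ge\sum|Y_{ll'}|$. The part of $Y_{ll'}$ coming from $\bv''$ has variance at least $c\bar p\|\bv''\|_2^2$. Its fourth moment is at most
\[
C\big(\bar p^2\|\bv''\|_2^4+\bar p\|\bv''\|_4^4\big)\le C\bar p^2\|\bv''\|_2^4.
\]
By the Paley--Zygmund inequality, its magnitude exceeds $c\sqrt{\bar p}\|\bv''\|_2$ with probability at least $c$. The part coming from $\bv'$ is independent of it and symmetric, so the same holds for $Y_{ll'}$ with half the probability. Chernoff's bound now gives $\phi(\bv)\ge2c_1\|\bv\|_\star$ except with probability $e^{-c_2N}$. Here $c_1\le1/16$ and $c_2$ do not depend on $\delta$.

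For each support of size $\lfloor\delta N\rfloor$, take a $(c_1/C_1)$-net of the unit sphere in the norm $\|\cdot\|_\star$. Together these nets have at most $(e/\delta)^{\delta N}(3C_1/c_1)^{\delta N}\le e^{c_2N/2}$ points if $\delta$ is small. So with probability $1-o(1)$, all net points satisfy $\phi\ge2c_1$. Then \eqref{eq:phiup} yields \eqref{eq:sparse}.

\paragraph{Step 3: vectors with the signs of the labels.}
Let $\mathcal C$ be the set of $\bv$ supported on $[n]$ with $\hat y_iv_i\ge0$ for all $i\in[n]$ and $\|\bv\|_1\le6\|\bv_F\|_1$. We show that, with probability $1-o(1)$,
\begin{equation}\label{eq:cone}
\phi(\bv)\ge c_3\|\bv\|_\star\qquad\text{for all }\bv\in\mathcal C.
\end{equation}
Since $|F|\le1.2k$ and $\bar pk\ge1$, every vector satisfies
\begin{equation}\label{eq:vF}
\|\bv_F\|_1\le2\sqrt k\,\|\bv\|_\star.
\end{equation}

Let $\bv\in\mathcal C$ with $\|\bv\|_\star=1$, and put $\beta=c_1/(4C_1)$. Call $\bv$ \emph{spread} if more than $\delta N$ of its entries exceed $\beta/\sqrt N$ in magnitude. If $\bv$ is not spread, it is within Euclidean distance $\beta$ of a vector covered by \eqref{eq:sparse}. Then $\phi(\bv)\ge c_1(1-\beta)-C_1\beta\ge c_1/2$. If $\bv$ is spread, then $\delta\beta\sqrt N\le\|\bv\|_1\le12\sqrt k$. So spread vectors occur only when
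\[
\tau\ge k/N\ge\delta_1:=(\delta\beta/12)^2,
\]
and we now assume this.

Fix a small $\varepsilon\le\delta\delta_1/4$ and take $\gamma$ from Lemma~\ref{lem:basic}(d). Let $\mathcal V$ be the span of the eigenvectors of $\tilde\bE$ with eigenvalues in $[-\gamma\sqrt D,\gamma\sqrt D]$. Then $\dim\mathcal V\le\varepsilon N$. Let $\tilde\bE^+$ be the inverse of $\tilde\bE$ on $\mathcal V^\perp$, extended by zero on $\mathcal V$. For $J\subset[N]$ of size $\lceil\varepsilon N\rceil$, define
\[
\mathcal V_J=\mathcal V+\tilde\bE^+(\mathcal Z+\R^J),\qquad\dim\mathcal V_J\le3\varepsilon N.
\]
To each $\bu\in\bigcup_J\mathcal V_J$ associate the pattern
\[
\chi_i=\operatorname{sign}(u_i)\,\mathbf 1\{|u_i|>\beta/(2\sqrt N)\},\qquad i\in[n].
\]
For fixed $J$, the sets $\{i:u_i>\beta/(2\sqrt N)\}$ form a class of VC dimension at most $\dim\mathcal V_J+1$. A pattern is determined by two such sets. By the Sauer--Shelah lemma and a count of the sets $J$, there are at most $\exp(C\varepsilon\log(1/\varepsilon)N)$ patterns.

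The collection of patterns depends on $\bA$ and $\by$, but not on the label flips. Fix a pattern with at least $\delta N/2$ nonzero entries. Each of them disagrees with $\hat y_i$ independently, with probability at least $\tau\ge\delta_1$. The probability of at most $\varepsilon N$ disagreements is thus at most $\exp(-\delta\delta_1N/16)$. For small enough $\varepsilon$, a union bound shows that with probability $1-o(1)$,
\begin{equation}\label{eq:pattern}
\begin{gathered}\text{every pattern with at least $\delta N/2$ nonzero entries}\\ \text{disagrees with $\hat\by$ on more than $\varepsilon N$ of them.}\end{gathered}
\end{equation}

Suppose now that a spread $\bv\in\mathcal C$ has $\phi(\bv)\le\gamma\varepsilon\beta/2$. Write $\tilde\bE\bv=\bz+\br$ with $\bz\in\mathcal Z$ and $\|\br\|_1=\sqrt{ND}\,\phi(\bv)$. Let $J$ index the $\lceil\varepsilon N\rceil$ entries of $\br$ of largest magnitude, so that $\|\br_{J^c}\|_2\le\|\br\|_1/\sqrt{\varepsilon N}$. The vector $\bu=\bv-\tilde\bE^+\br_{J^c}$ lies in $\mathcal V_J$, and
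\[
\|\bu-\bv\|_2\le\frac{\phi(\bv)}{\gamma\sqrt\varepsilon}\le\frac{\beta\sqrt\varepsilon}2.
\]
Hence $|u_i-v_i|\le\beta/(2\sqrt N)$ outside a set of at most $\varepsilon N$ indices. Outside that set, $|v_i|>\beta/\sqrt N$ implies $\chi_i\ne0$, and $\chi_i\ne0$ implies $\chi_i=\operatorname{sign}(v_i)=\hat y_i$. This contradicts \eqref{eq:pattern}. So \eqref{eq:cone} holds with $c_3=\min\{c_1,\gamma\varepsilon\beta\}/2$.

\paragraph{Step 4: duality.}
Let $\mathcal K=\{\be\perp\mathcal Z:\|\be\|_\infty\le10\sqrt\kappa/c_3\}$. Put $t_i=5$ for $i\in F$ and $t_i=-1$ for $i\in[n]\setminus F$. For a probability vector $\lambda$ on $[n]$, let $v_i=\hat y_i\lambda_i$, extended by zero. By the minimax theorem and $\ell_1$--$\ell_\infty$ duality,
\[
\max_{\be\in\mathcal K}\min_{i\in[n]}\big[\hat y_i(\tilde\bA\be)_i-Dt_i\big]
=D\min_\lambda\Big[\frac{10\sqrt k}{c_3}\phi(\bv)-5\|\bv_F\|_1+\|\bv_{F^c}\|_1\Big].
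\]
If $\bv\notin\mathcal C$, the last two terms have a positive sum. If $\bv\in\mathcal C$, the bracket is nonnegative by \eqref{eq:cone} and \eqref{eq:vF}. So some $\be\in\mathcal K$ has $\hat y_i(\tilde\bA\be)_i\ge Dt_i$ for all $i\in[n]$. Take the one of least Euclidean norm and set $\bh^*=3\by/\Xi+\be$. By Lemma~\ref{lem:basic}(b), $\hat y_i(\tilde\bA\bh^*)_i\ge(2-o(1))D\ge D_i$ for all $i\in[n]$. This proves (a).

\paragraph{Proof of (b).}
If $\omega\le2C_0\sqrt D$, use (a) with $L=2C_0$, which gives $\|\bh^*\|_2\le C\sqrt{N\kappa}=C\sqrt{Dk}$. Suppose that $\omega>2C_0\sqrt D$. The matrix $\tilde\bA-\bE$ has eigenvalues $\omega$, $(1+o(1))D$ and $(1+o(1))\Xi D$. By Weyl's inequality, $\|\tilde\bA^{-1}\|_2\le2/\omega$. Then
\[
\bh^*=3\by/\Xi-5D\tilde\bA^{-1}\by_F
\]
satisfies \eqref{eq:interp}. Its norm is at most $C\sqrt N+CD\sqrt k/\omega\le CD\sqrt{k/\Theta}$, by \eqref{eq:regime}.\qed

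\section{Dynamics Analysis}\label{app:dyn}

The gradient descent update is
\begin{equation}\label{eq:update}
\bw_{j,r}^{(t+1)}-\bw_{j,r}^{(t)}=\frac{j\eta}{nm}\sum_{i=1}^n|\ell_i'^{(t)}|\,\hat y_i\sum_{e=1,2}\sigma'(\ip{\bw_{j,r}^{(t)}}{\tilde\bx_i^{(e)}})\,\tilde\bx_i^{(e)},\qquad\alpha\le\sigma'\le1.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:dyn}]
Let $t<T$, and let $z_i$ be the margins at time $t$. Convexity of $\ell$ gives
\[
\frac1n\sum_i|\ell'(z_i)|(M-z_i)\ge L_S(\bW^{(t)})-\ell(M)\ge0,
\]
because $\ell(M)\le\epsilon$. By homogeneity,
\[
-\ip{\bW^{(t)}}{\nabla L_S}=\frac1n\sum_i|\ell'(z_i)|z_i\le Mg_t.
\]
Also $\eta^2\|\nabla L_S\|_F^2\le2\eta^2g_t^2(\|\bmu\|_2+2\nu)^2/m\le2\eta g_t$. So $\|\bW\|_F^2$ grows by at most $4M\eta g_t$ in step $t$. This is the first inequality.

Summing \eqref{eq:progress} over $t$ gives
\begin{equation}\label{eq:corr}
\nu^2j\ip{\bw_{j,r}^{(T)}-\bw_{j,r}^{(0)}}{\bw^*}\ge\alpha\Lambda_T\qquad\text{for all }j,r.
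\end{equation}
Averaging over neurons and applying Cauchy--Schwarz gives the second inequality. The third follows from the first two after dividing by $H_T+2$. Finally, a margin below $M/2$ has $|\ell'|\ge\sqrt\epsilon/2$, which gives the last claim.
\end{proof}

\paragraph{Interpolation stage: proof of Theorem~\ref{thm:gd}(i).}
By \eqref{eq:lift} and \eqref{eq:update}, the vector $\bw^*=\bZ^\dagger\bh^*$ satisfies \eqref{eq:progress} at all times, for any $\bh^*$ obeying \eqref{eq:interp}. Using Lemma~\ref{lem:interp}(b), we obtain for all finite $T\le T_\epsilon$
\begin{equation}\label{eq:Hup}
H_T\le CMD\sqrt{k/\Theta},\qquad\Lambda_T\le CMDk.
\end{equation}
For $t<T_\epsilon$ we have $g_t\ge\frac12\min\{\epsilon,1/n\}$. Indeed, a negative margin has $|\ell'|\ge1/2$, and a nonnegative one has $|\ell'|\ge\ell/2$. The bound on $\Lambda_T$ now gives (i). Since $|\ell'|\le\ell$, we also have $g_{T_\epsilon}\le\epsilon$.

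\paragraph{Early stage.}
Let $\epsilon_0=1/400$, and let $T'$ be the first time at which $g_t\le\epsilon_0$. Then $T'\le T_{\epsilon_0}\le T_\epsilon$. Take $\bw^*=4\bZ^\dagger\by/\Xi$, so that $y_i\ip{\bw^*}{\tilde\bx_i^{(2)}}\in[3,5]$. For $t<T'$, the left side of \eqref{eq:progress} is at least
\[
\frac\eta m\big(3\alpha(g_t-1.2\tau)-6\tau\big)\ge\frac{\alpha\eta g_t}m,
\]
provided that $\tau\le\alpha\epsilon_0/5$. Lemma~\ref{lem:dyn}, applied with $\epsilon_0$, gives
\begin{equation}\label{eq:Hearly}
H_{T'}\le C\sqrt N.
\end{equation}

\section{Test Error of Gradient Descent}\label{app:test}

Fix an iterate $\bW=\bW^{(T)}$. Write $H=H_T$ and
\[
B_y=yf(\bW,\bar\bx_y),\qquad R(\bzeta)=\frac1m\sum_{j,r}|\ip{\bw_{j,r}}{\bzeta}|.
\]
The activation is homogeneous and $1$-Lipschitz. So when $\rho\ge0$, \eqref{eq:decomp} gives
\begin{equation}\label{eq:lip}
|yf(\bW,\hat\bx)-\rho B_y|\le R(\bzeta).
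\end{equation}
By Lemma~\ref{lem:fluct}, Cauchy--Schwarz and the triangle inequality,
\begin{equation}\label{eq:R}
\sum_iR(\bzeta_i)^2\le C\Theta H^2,\qquad\E R(\bzeta)^2\le C\bar pH^2,\qquad\|R(\bzeta)\|_{\psi_2}\le CH.
\end{equation}
Note also that $f(\bW,\hat\bx_i)=D_if(\bW,\tilde\bx_i)$.

\subsection{Upper bounds}

\begin{proof}[Proof of Theorem~\ref{thm:gd}(iii) and (iv)]
Let $T=T_\epsilon$ with $M=\log(1/\epsilon)$, or $T=T'$ with $M=\log(1/\epsilon_0)$. In both cases $H\le CMD\sqrt{k/\Theta}$, by \eqref{eq:Hup}, \eqref{eq:Hearly} and \eqref{eq:regime}. At most $n/10$ margins are below $M/2$. So each class has at least $n/10$ correctly labelled nodes with margin at least $M/2$. By \eqref{eq:R}, one of them has
\[
R(\bzeta_i)\le CH\sqrt{\Theta/n}\le CMD\sqrt\tau.
\]
If $\tau_0$ is small, \eqref{eq:lip} at this node gives $B_y\ge DM/4$. Applying \eqref{eq:lip} to the test node,
\[
\Err(\bW)\le e^{-cD}+\P\big(R(\bzeta)\ge DM/8\big)\le e^{-cD}+\min\Big\{\frac{C\bar pH^2}{D^2M^2},\ 2e^{-cD^2M^2/H^2}\Big\}.
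\]
Substituting \eqref{eq:Hup}, and using $\Theta=\bar pN_\omega$ and $N_\omega/k=o(D)$, gives (iii). Substituting \eqref{eq:Hearly} gives (iv).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mlp}]
Take $\bw^*=\bmu/\|\bmu\|_2^2-(2/\alpha)\bZ^\dagger\by_F$. In the inner product of \eqref{eq:update} with $j\bw^*$, the coefficient of $\eta|\ell_i'^{(t)}|/(nm)$ is at least $\alpha$ for a correctly labelled node. For a mislabelled node it is at least $2-1\ge\alpha$. So \eqref{eq:progress} holds. As before, $T_\epsilon$ is finite, and $H\le CM(\SNR^{-1}+\sqrt k)$.

Since $\sum_iR(\bxi_i)^2\le CH^2$, each class has a correctly labelled node with margin at least $M/2$ and $R(\bxi_i)\le CH/\sqrt n\le M/4$. Hence $yf(\bW,[y\bmu,\mathbf0])\ge M/4$ for both classes. A test error thus requires $R(\bxi)\ge M/4$. The claim follows from $\|R(\bxi)\|_{\psi_2}\le CH/\sqrt d$.
\end{proof}

\subsection{Lower bound}

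\begin{proof}[Proof of Theorem~\ref{thm:gd}(ii)]
Let $T=T_\epsilon$ and $M=\log(1/\epsilon)$, and fix a class $y$. Constants may depend on $L$, so $\Theta\le CD$.

\emph{Step 1: the fluctuations are as large as the class score.}
By \eqref{eq:R}, there is a constant $C_2$ such that fewer than $0.3k$ nodes have $R(\bzeta_i)$ larger than
\[
U:=C_2H\sqrt{D/k}.
\]
At most $2n\sqrt\epsilon\le0.1k$ margins are below $M/2$. So class $y$ contains a mislabelled node $i$ and a correctly labelled node $i'$ with neither defect. By \eqref{eq:lip},
\[
\rho_iB_y\le U-D_iM/2,\qquad\rho_{i'}B_y\ge D_{i'}M/2-U.
\]
It follows that $B_y\le2U$ and $U\ge DM/3$. The latter means that $H\ge cM\sqrt{Dk}$, and in particular $H\to\infty$. Lemma~\ref{lem:dyn} then gives
\begin{equation}\label{eq:Lam}
\Lambda_T\ge\frac{H^2-4}{4M}\ge cH\sqrt{Dk}\ge c_4kU.
\end{equation}

\emph{Step 2: an admissible tilt.}
Take $\bh^*$ from Lemma~\ref{lem:interp}(a). Put $\bw^*=\bZ^\dagger\bh^*$ and $\bg=\nu^2(\bZ\bZ^\top)^{-1}\bh^*$. Then
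\[
\bZ^\top\bg=\nu^2\bw^*,\qquad\|\bg\|_2\le4\|\bh^*\|_2\le C\sqrt{N\kappa}.
\]
Write $\bg=\vartheta\bh^*+\bg_\perp$ with $\bg_\perp\perp\bh^*$, so that $|\vartheta|\le4$. The matrix $\bZ\bZ^\top$ is orthogonally invariant and independent of $\bh^*$. Given $(\bA,\by,\hat\by)$, the direction of $\bg_\perp$ is therefore uniform in the hyperplane orthogonal to $\bh^*$. With probability $1-o(1)$, the inner products of $\bg_\perp$ with all coordinate vectors and with $\by/\sqrt N$ are at most $C\sqrt{\kappa\log N}$ in magnitude. Consequently,
\[
\|\bg\|_\infty\le C\sqrt{\kappa\log N},\qquad|\ip{\bg}{\by}|\le CN+C\sqrt{N\kappa\log N}=o(N\sqrt\kappa).
\]
For a large constant $K$, set $\bDel=-yK\bg/k$. Using $\kappa\gg\log N$ and $\|\bar\ba_y\|_2/|S_y|\le C/\sqrt N$, we get
\begin{equation}\label{eq:Delta}
\|\bDel\|_\infty=o(\bar p),\qquad\|\bDel\|_2\le CK\sqrt{D/k},\qquad\|(\bPi_y-\bI)\bDel\|_2=o(\sqrt{D/k}).
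\end{equation}
Let $\mathbb Q$ be the tilted law of Lemma~\ref{lem:tilt}.

\emph{Step 3: the tilted node is misclassified.}
By \eqref{eq:corr} and \eqref{eq:Lam}, every neuron satisfies
\[
yj\ip{\bw_{j,r}^{(T)}-\bw_{j,r}^{(0)}}{\bZ^\top\bDel}\le-\alpha c_4KU.
\]
The initial weights contribute $\frac1m\sum_{j,r}|\ip{\bw_{j,r}^{(0)}}{\bZ^\top\bDel}|\le C\|\bDel\|_2=o(U)$. All difference quotients of $\sigma$ lie in $[\alpha,1]$. So for every $\rho\in[0,2]$,
\begin{equation}\label{eq:push}
yf\big(\bW,\rho\bar\bx_y+[\mathbf0,\bZ^\top\bDel]\big)\le4U-2\alpha^2c_4KU+o(U).
\end{equation}
The rest of the fluctuation is
\[
\bzeta-\bZ^\top\bDel=\bZ^\top\bPi_y(\ba-\bar\ba_y-\bDel)+\omega\bxi+\bZ^\top(\bPi_y-\bI)\bDel.
\]
The variance computation of Lemma~\ref{lem:fluct} applies under $\mathbb Q$ to the first two terms, and \eqref{eq:Delta} controls the third. Since $\bar p\le D/k$,
\[
\E_{\mathbb Q}R(\bzeta-\bZ^\top\bDel)\le CH\sqrt{\bar p}+o(U)\le C_3U,
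\]
where $C_3$ does not depend on $K$. Moreover $|\ip{\by}{\bDel}|=o(D)$, so $\rho\to1$ in $\mathbb Q$-probability. Thus, with $\mathbb Q$-probability at least $1/2$, we have $\rho\in[0,2]$ and $R(\bzeta-\bZ^\top\bDel)\le4C_3U$. On this event, \eqref{eq:push} gives
\[
yf(\bW,\hat\bx)\le(5+4C_3-2\alpha^2c_4K)\,U,
\]
which is negative for a large enough constant $K$. Finally, $\|\bDel\|_2^2/\bar p\le CN/k$. Lemma~\ref{lem:tilt} bounds the error on class $y$ below by $\exp(-CN/k)$.
\end{proof}

\section{Lower Bounds without Dynamics}\label{app:half}

\begin{proof}[Proof of Lemma~\ref{lem:half}]
We separate the largest coefficients from the others, as in the tail estimates of \cite{ms}. Let $K$ be a large constant, and put $J=\lceil K^2N/\kappa\rceil=o(N)$. Then $\bar pJ\le CK^2N/k$. Let $\lambda$ be the $J$-th largest of the $|v_l|$, and let $\bv^0$ be $\bv$ clipped to $[-\lambda,\lambda]$. Write
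\[
\bv=\bv^0+\bv^+-\bv^-,
\]
where $\bv^\pm\ge0$ have disjoint supports of size at most $J$. Put $V=\sqrt{D/k}\,\|\bv^0\|_2$. We have $\|\bv^0\|_2\ge\lambda\sqrt J$ and $\|\bv^0\|_2\ge\sqrt{N/2}\,\med|\bv|$. The latter gives $V\ge\sqrt D\,\med|\bv|$. Let $\tilde\ba_i$ denote the rows of $\bA+\omega'\bI$. We define one event for each of the three parts.

\emph{The clipped part.} By Lemma~\ref{lem:basic}(c), there is a constant $C_4$, independent of $K$, such that at least $90\%$ of the nodes in $F_y$ satisfy $\ip{\bv^0}{\tilde\ba_i-\bar\ba_y}\ge-C_4V$. Let
\[
\mathcal E_1=\{\ip{\bv^0}{\ba-\bar\ba_y}\le-(C_4+1)V\}.
\]
If $\bv^0=\mathbf0$, this event is certain. Otherwise tilt by $\bDel=-(C_4+3)\sqrt{D/k}\,\bv^0/\|\bv^0\|_2$. Then $\|\bDel\|_\infty\le(C_4+3)\bar p/K$, and we fix $K$ so that this is at most $\min\{p,s\}$. Under $\mathbb Q$, the inner product has mean $-(C_4+3)V$ and variance at most $4\bar p\|\bv^0\|_2^2\le2V^2$. Chebyshev's inequality gives $\mathbb Q(\mathcal E_1)\ge1/2$. By Lemma~\ref{lem:tilt}, $\P_y(\mathcal E_1)\ge e^{-CN/k}$.

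\emph{The positive excess.} Let $\mathcal E_2$ be the event that $\ba$ vanishes on the support of $\bv^+$. Then $\P_y(\mathcal E_2)\ge e^{-4\bar pJ}\ge e^{-CN/k}$.

\emph{The negative excess.} Let $b=\lfloor1/(100\bar p)\rfloor$, and suppose first that $b\ge1$. Order the support of $\bv^-$ by decreasing value, and cut it into full blocks of size $b$ and a shorter remainder. Let $\Sigma$ be the sum of the minima of $\bv^-$ over the full blocks. The entries after the first $b$ have total at most $b\Sigma$. By Lemma~\ref{lem:basic}(b), at most $4\%$ of the rows in $F_y$ meet the first $b$ coordinates. The other coordinates contribute at most $0.04\Sigma$ on average over $F_y$. Hence at least $92\%$ of the nodes in $F_y$ have $\ip{\bv^-}{\tilde\ba_i}\le\Sigma$.

Let $\mathcal E_3$ be the event that $\ba$ has a one in every full block. It implies $\ip{\bv^-}{\ba}\ge\Sigma$. There are at most $J/b\le CN/k$ blocks, and each is hit independently with probability at least $c$. So $\P_y(\mathcal E_3)\ge e^{-CN/k}$.

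If $b=0$, take $\Sigma=\|\bv^-\|_1$, and let $\mathcal E_3$ be the event that $\ba$ equals one on the whole support of $\bv^-$. The same conclusions hold, since $\bar p>1/100$.

\emph{Conclusion.} Some node of $F_y$ satisfies the hypothesis of the lemma and both of the bounds on training rows. Hence
\[
\theta\ge\ip{\bv^0}{\bar\ba_y}-C_4V-\Sigma.
\]
On $\mathcal E_1\cap\mathcal E_2\cap\mathcal E_3$ we therefore have $\ip{\bv}{\ba}\le\theta-V$. All three events are increasing in $a_l$ when $v_l<0$ and decreasing in $a_l$ when $v_l\ge0$. By Harris's inequality, their intersection has probability at least the product of their probabilities.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:any}]
Apply Lemma~\ref{lem:half} to each class, with $\bv=y\bh$, $\theta=0$ and $\omega'=\omega$. With probability at least $e^{-CN/k}$, the test node has $y\ip{\ba}{\bh}\le-\sqrt D\,\med|\bh|$. Its score differs from $\ip{\ba}{\bh}$ by at most $\mathcal R$. This proves the lower bound.

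For the converse, take $\bh'=\bh=\bh^*$ from Lemma~\ref{lem:interp}(a), and $h'_{\rm new}=0$. Given $y$, the sum $y\ip{\ba}{\bh^*}$ has mean $(3+o(1))D$, variance at most $CD\kappa$, and terms bounded by $C\sqrt\kappa$. Bernstein's inequality bounds the error by $e^{-cD/\kappa}=e^{-cN/k}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
We show that a large margin forces the network to be nearly affine in $\ba$ on each class.

\emph{Step 1: a competitor.}
Take $\bh^*$ from Lemma~\ref{lem:interp}(a), and let $\vartheta=1/\|\bh^*\|_\infty\ge c/\sqrt\kappa$. Put $\bw_{j,1}=\bZ^\dagger(\one+j\vartheta\bh^*)$ for $j=\pm1$, and set all other neurons to zero. Let $z_i=\vartheta\hat y_i(\tilde\bA\bh^*)_i/D_i\in[\vartheta,1]$. By \eqref{eq:lift}, this network has Frobenius norm at most $6\sqrt N/\nu$, and
\[
m\hat y_if=(1+z_i)^q-(1-z_i)^q\ge\vartheta.
\]
In particular $\Gamma^*>0$. Now let $\Gamma(\bW)\ge\Gamma^*/B$, and rescale $\bW$ so that $\|\bW\|_F=\sqrt N/\nu$. Since $\hat\bx_i/(\rho_iD)=(1+o(1))\tilde\bx_i$,
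\begin{equation}\label{eq:gam}
m\hat y_if\big(\bW,\hat\bx_i/(\rho_iD)\big)\ge\gamma_0:=\frac{c}{B\sqrt\kappa}\qquad\text{for all }i\in[n].
\end{equation}
We may assume that $B\le c'\sqrt\kappa$ for a small constant $c'$, since otherwise the claimed bound is vacuous.

\emph{Step 2: linearization.}
Fix a class $y$, and define $\mathbf b,\bu\in\R^{2m}$ by
\[
b_{j,r}=\ip{\bw_{j,r}}{\bZ^\top\bar\ba_y}/D,\qquad u_{j,r}=\ip{\bw_{j,r}}{\bzeta}/D.
\]
For $\rho>0$, \eqref{eq:decomp} gives $myf(\bW,\hat\bx/(\rho D))=\psi(\bu/\rho)$, where
\[
\psi(\bu)=\psi_0+y\sum_{j,r}j\,\sigma(b_{j,r}+u_{j,r})
\]
and the constant $\psi_0$ is the contribution of the signal patch. We have $\|\mathbf b\|_2\le4$ and $q\ge2$. So $\|\nabla\psi(\mathbf0)\|_2\le C$, and $\nabla\psi$ is $C$-Lipschitz on the ball of radius $2$, with $C$ independent of $m$. Put
\[
\bar\bw=\sum_{j,r}\partial_{j,r}\psi(\mathbf0)\,\bw_{j,r},\qquad\bv=\bPi_y^\top\bZ\bar\bw/D,\qquad Y=\|\bu\|_2^2+(\rho-1)^2+|\ip{\bar\bw}{\bxi}|/D.
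\]
Then $\|\bar\bw\|_2\le C\sqrt N/\nu$, and $\ip{\nabla\psi(\mathbf0)}{\bu}=\ip{\bv}{\ba-\bar\ba_y}+\omega\ip{\bar\bw}{\bxi}/D$. Whenever $Y\le1/4$, Taylor's theorem gives
\begin{equation}\label{eq:taylor}
\big|\psi(\bu/\rho)-\psi(\mathbf0)-\ip{\bv}{\ba-\bar\ba_y}\big|\le C_5Y,
\end{equation}
with $C_5\ge1$. By Lemmas~\ref{lem:fluct} and~\ref{lem:basic}(e), the average of $Y$ over $F_y$ is at most
\[
\frac{CN}{kD}+\frac CD\sqrt{\frac Nk}\le\frac C\kappa.
\]
For the test node, $\E Y\le C/D\le C/\kappa$.

\emph{Step 3: conclusion.}
Since $B\le c'\sqrt\kappa$, at least half of the nodes in $F_y$ have $C_5Y\le\gamma_0/2$. By \eqref{eq:gam} and \eqref{eq:taylor}, their rows lie in the halfspace
\[
\psi(\mathbf0)+\ip{\bv}{\ba-\bar\ba_y}\le-\gamma_0/2.
\]
By Lemma~\ref{lem:half} with $\omega'=0$, a test row lies in this halfspace with probability at least $e^{-CN/k}$. By \eqref{eq:taylor}, such a node is misclassified unless $C_5Y>\gamma_0/2$. Markov's inequality bounds the probability of that event by $C/(\kappa\gamma_0)\le CB/\sqrt\kappa$. Since $\kappa=kD/N$, the theorem follows.
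\end{proof}

\end{document}
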